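# When can we really tilt?

Claude

*Autonomous unpublished manuscript*

## A sharp threshold for reward guidance with general base models and generic rewards

**Abstract.** Reward guidance is meant to sample the reward tilt of a pretrained flow or diffusion model, but its finite-particle implementations are biased even for Gaussian data. We determine when the bias can be removed, for general high-dimensional base distributions and non-concave rewards drawn from a Gaussian process. The answer depends on the base model only through its denoising error curve, which defines two reward scales $\lambda_{\rm g}\le\lambda_{\rm r}$. For $\lambda\le\lambda_{\rm g}$, a **single guided trajectory** with $K$ reward gradients comes within KL divergence $O(K^{-2/3})\,d$ of the tilt as the dimension $d$ grows. This needs no smoothness, log-concavity or product structure, whereas best-of-$n$ needs $e^{\Omega(d)}$ samples. For $\lambda>\lambda_{\rm g}$ and Lipschitz denoisers, **no guidance scheme** with $o(d/\log d)$ reward evaluations attains the annealed value of the control objective. For smooth bases and $\lambda<\lambda_{\rm r}$, a **renoising sampler** still reaches KL divergence $\varepsilon d$ with a number of evaluations independent of $d$. Between the thresholds, the tilt can therefore be sampled although its Doob drift cannot be estimated.

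## 1 Introduction

Given a generative model for a distribution $\rho$ on $\mathbb R^d$, a reward $r$ and a scale $\lambda>0$, reward-guided generation asks for samples from the tilt $\tilde\rho\propto\rho\,e^{\lambda r}$. The standard approach adds an estimate of the Doob $h$-transform drift to the base sampler [2, 3, 4].

Dandapanthula and Boffi [1] showed that the usual plug-in estimate of this drift does not produce the tilt. For Gaussian data and quadratic rewards it overshoots the mean and collapses the covariance. Their damping schedule corrects the isotropic Gaussian case, and they leave non-Gaussian targets and non-quadratic rewards open. No efficient correction can cover every reward, since tilting is intractable in the worst case [5, 7]. This leads to the question we study:

> *For a general base model and a typical high-dimensional reward, when can guidance sample the tilt, and what can be done when it cannot?*

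We model a typical reward as a Gaussian process with kernel $d\,\xi(\langle x,x'\rangle/d)$. Let $1-q(\tau)$ be the base model's denoising error per coordinate at signal-to-noise ratio (SNR) $\tau$. The answer is governed by the curve

$$\eta(\tau)=\lambda^2\xi'(q(\tau)).$$

Our **main contributions** are:

1. If $\eta$ has slope at most one, we give a guidance scheme that attains the tilt to leading order in $d$, with an explicit rate independent of the base model (Theorem 1).
2. If the slope exceeds one anywhere, we prove an unconditional lower bound for all guidance schemes with $o(d/\log d)$ reward evaluations (Theorem 2).
3. If $\eta$ only stays below the diagonal, we attain the tilt by repeatedly renoising and denoising one sample (Theorem 3).

## 2 Background on reward guidance

### 2.1 The base sampler and its denoising curve

For $\tau\ge0$, let $D_\tau(z)$ and $\Sigma_\tau(z)=\nabla D_\tau(z)$ be the mean and covariance of the measure proportional to $\rho(dx)\,e^{\langle z,x\rangle-\tau|x|^2/2}$. The base sampler is

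$$dz_\tau=D_\tau(z_\tau)\,d\tau+dB_\tau,\qquad z_0=0.\tag{1}$$

This is the memoryless SDE of [1, 2] in the variables $\tau=t^2/(1-t)^2$ and $z_\tau=\tau X_t/t$.

We use the following standard facts [10, 11]. The output $x=\lim z_\tau/\tau$ has law $\rho$, and $z_\tau-\tau x$ is a Brownian motion independent of $x$. The prediction $m_\tau=D_\tau(z_\tau)$ equals $\mathbb E[x\mid z_{\le\tau}]$ and satisfies $dm_\tau=\Sigma_\tau\,dB_\tau$. We normalize $\mathbb Ex=0$ and $\mathbb E|x|^2=d$. Then $q_d(\tau)=\mathbb E|m_\tau|^2/d$ satisfies

$$1-q_d(\tau)=\tfrac1d\mathbb E\operatorname{tr}\Sigma_\tau\le\tfrac1\tau,\qquad q_d'(\tau)=\tfrac1d\mathbb E\|\Sigma_\tau\|_F^2\ge(1-q_d(\tau))^2.\tag{2}$$

We consider a sequence of base models with $d\to\infty$ and always assume:

**(A0)** Each $\rho$ has finite exponential moments. In probability, $|x|^2/d\to1$ and $|m_\tau|^2/d\to q(\tau)$ for a continuous function $q$.

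Some results also use the following, with $L$ independent of $d$.

**(A1)** The denoisers are Lipschitz: $\Sigma_\tau(z)\preceq LI$ for all $\tau,z$.

**(A2)** The score is Lipschitz: $\|\nabla^2\log\rho\|\le L$.

Under (A1), condition (A0) automatically holds along a subsequence. All three conditions allow exponentially many modes, as in a product of equal-variance Gaussian mixtures. They also allow dependent coordinates, as in a smoothed high-temperature Ising model.

### 2.2 Generic rewards

Fix a nonzero polynomial $\xi(q)=\sum_{p\ge2}\xi_pq^p$ with $\xi_p\ge0$, and write $R(u,v)=\langle u,v\rangle/d$. Define

$$\varphi(u)=\big(\xi_p^{1/2}d^{(1-p)/2}u^{\otimes p}\big)_p,\qquad H(u)=\langle G,\varphi(u)\rangle,$$

where $G$ is a standard Gaussian vector in the feature space. Then $\mathbb EH(u)H(v)=d\,\xi(R(u,v))$. Dot-product kernels describe wide random networks on normalized inputs [12], and in statistical physics $H$ is the mixed $p$-spin Hamiltonian.

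The reward applies $H$ after a normalization layer:

$$r(x)=H(\chi(x))=\langle G,\Phi(x)\rangle,\qquad\Phi=\varphi\circ\chi,\qquad\chi(x)=\nu(|x|^2/d)\,x.$$

Here $\nu>0$ is smooth, $a\nu(a)^2\le1$, and $\nu(a)=a^{-1/2}$ for $a\ge1/2$. A *query* at $u\in\mathbb R^d$ returns $H(u)$ and $\nabla H(u)$.

Let $Z=\int e^{\lambda r}d\rho$. Jensen's inequality bounds $\mathbb E\log Z$ by the *annealed value*:

$$\mathbb E\log Z\le F_\lambda d,\qquad F_\lambda=\tfrac12\lambda^2\xi(1).\tag{3}$$

### 2.3 Guidance schemes and their error

A *$K$-query guidance scheme* runs $dy_s=v_s\,ds+dB_s$ from $y_0=0$ and outputs $x=\lim y_s/s$. It makes at most $K$ queries. The query times, the query points and the drift $v_s$ may depend arbitrarily on $\rho$, the past of $y$, the earlier answers, and internal randomness $\omega$ independent of $(G,B)$. In SDE form, this class contains plug-in guidance with any damping schedule.

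Let $v^*_s$ be the exact Doob drift, which is the denoiser of $\tilde\rho$ evaluated at $y_s$. Define

$$\mathrm{Cost}=\tfrac12\mathbb E\int_0^\infty|v_s-D_s(y_s)|^2ds,\qquad\mathrm{Err}=\tfrac12\mathbb E\int_0^\infty|v_s-v_s^*|^2ds.$$

The usual stochastic control objective is $\lambda\mathbb Er(x)-\mathrm{Cost}$ [1, 2], and we consider schemes of finite cost.

By Girsanov's theorem [13], Cost and Err are the KL divergences of the law of $(G,\omega,y)$ from the laws in which $y$ is the base process and the Doob process. These two laws have density ratio $e^{\lambda r(x)}/Z$. Writing $Q_G$ for the output law given the reward, we get

$$\mathbb E\,\mathrm{KL}(Q_G\,\|\,\tilde\rho)\le\mathrm{Err}=\mathbb E\log Z-\big(\lambda\mathbb Er(x)-\mathrm{Cost}\big).\tag{4}$$

## 3 Related work

**Guarantees for reward guidance.** Plug-in guidance is consistent as the number of particles grows [3, 4], and [1] computes its finite-particle bias in Gaussian models. For general bases, Moitra, Risteski and Rohatgi [5, 6] give efficient samplers for linear and low-rank convex rewards. Bruna and Han [8] and Xun, Gupta and Price [9] treat quadratic rewards under conditions on the measurement or log-concavity conditions on the base. Our rewards depend on all $d$ directions and are neither convex nor concave.

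**Sampling spin glasses.** When $\rho$ is uniform on the cube or sphere, the tilt is a spin glass. Diffusion samplers for these measures are due to El Alaoui, Montanari and Sellke [14], and annealing is analyzed in [15, 16, 17]. Ghio et al. [18] predicted that diffusion sampling fails before other methods do.

The closest work is by Huang, Montanari and Pham [19]. On the sphere, they sample below the spherical value of $\lambda_{\rm g}$ in total variation, a finer accuracy than ours. They prove a barrier there for a class of localization algorithms, and identify the spherical value of $\lambda_{\rm r}$ as the conjectured limit of efficient sampling. All these analyses rely on product structure or rotational symmetry. To our knowledge, neither threshold was previously known for a general base model.

**Techniques.** Theorem 1 adapts the orthogonal increments of incremental message passing [20]. Theorem 2 is related to lower bounds for first-order estimation [21, 22] and to the area argument of [23]. Theorem 3 uses planting [24], the proximal sampler [25], Gaussian conditioning [26, 27], variance conservation [11], and annealing through noisy versions of the data, as in [9].

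## 4 Theoretical results

Define the *guidance threshold* and the *renoising threshold* by

$$\boxed{\ \lambda_{\rm g}^{-2}=\sup_{0\le\tau'<\tau}\frac{\xi'(q(\tau))-\xi'(q(\tau'))}{\tau-\tau'},\qquad\lambda_{\rm r}^{-2}=\sup_{\tau>0}\frac{\xi'(q(\tau))}{\tau}.\ }$$

Thus $\lambda\le\lambda_{\rm g}$ means that $\eta$ is $1$-Lipschitz, and $\lambda<\lambda_{\rm r}$ implies $\eta(\tau)<\tau$ for all $\tau>0$. Under (A1), $q$ is $L$-Lipschitz by (2), so both thresholds are positive.

### 4.1 Guidance by noise substitution

Our scheme runs the base sampler with part of its noise replaced by orthogonalized reward gradients.

Let $\Psi$ be a feature map with $\langle\Psi(u),\Psi(v)\rangle=\xi'(R(u,v))$. Given query points $u_1,u_2,\dots$, let $P_k$ be the projection onto $V_k=\operatorname{span}(u_1,\dots,u_k)$. Let $\psi_k=\sum_{j\le k}\alpha_{kj}\Psi(u_j)$ be the Gram–Schmidt orthonormalization of the $\Psi(u_j)$, with all $\alpha_{kj}=0$ at a linearly dependent step $k$.

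**Algorithm 1.** Set $h=K^{-2/3}$, $\tau_k=kh$ and $\delta_k=\eta(\tau_k)-\eta(\tau_{k-1})$. Run (1). At each time $\tau_k$ with $1\le k\le K$ and $\delta_k>0$:

1. Query the current prediction $u_k=D_{\tau_k}(z_{\tau_k})$.
2. Draw $\epsilon_k\sim\mathcal N(0,I)$ and set $g_k=P_k^\perp\sum_{j\le k}\alpha_{kj}\nabla H(u_j)+P_k\epsilon_k$. If $\psi_k=0$, set $g_k=\epsilon_k$.
3. On the block $I_k=[\tau_k,\tau_k+\delta_k]$, take $B$ to be a Brownian bridge with total increment $\sqrt{\delta_k}\,g_k$.

Outside the blocks, use fresh noise.

The blocks do not overlap when $\lambda\le\lambda_{\rm g}$, because then $\delta_k\le h$. Cutting them out of the path $z$ leaves a path $y$ driven by the fresh noise. After $k$ blocks its drift is

$$v_s=D_{s+\eta(\tau_k)}(y_s+w_k),$$

where $w_k$ is the total increment of $z$ over those blocks. So Algorithm 1 is a $K$-query guidance scheme that evaluates the pretrained denoiser at a shifted input and a shifted noise level. For $\rho=\mathcal N(0,I)$ the drift is $(y_s+w_k)/(1+s+\eta(\tau_k))$, and the second shift acts like the damping of [1].

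**Theorem 1 (Guidance attains the tilt).** *Assume (A0) and $\lambda\le\lambda_{\rm g}$. Averaged over the reward, the output of Algorithm 1 has law exactly $\rho$. Moreover $\mathbb E\log Z/d\to F_\lambda$, and*

$$\limsup_{d\to\infty}\frac{\mathbb E\,\mathrm{KL}(Q_G\|\tilde\rho)}d\le\limsup_{d\to\infty}\frac{\mathrm{Err}}d\le\Big(1+\frac{\lambda^2\xi''(1)}4\Big)K^{-2/3}.$$

The proof is in Appendix B.1. The vectors $g_k$ are exactly independent Gaussians, so there is no error for the base dynamics to amplify. This is why no regularity is needed.

The first statement excludes one form of reward hacking. On average over rewards, any artifact defined without reference to the reward appears exactly as often as in the base model.

For comparison, the unguided model is at divergence $(F_\lambda+o(1))d$ from the tilt. The best of $n$ base samples has expected reward at most $\sqrt{2d\,\xi(1)\log n}$, so it needs $n=e^{\Omega(d)}$ to close any fixed fraction of this gap.

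### 4.2 No guidance scheme passes the threshold

**Theorem 2 (Sharpness).** *Assume (A0), (A1) and $\lambda>\lambda_{\rm g}$. There is $c>0$ such that every sequence of guidance schemes with $K=o(d/\log d)$ queries satisfies, for large $d$,*

$$\lambda\mathbb Er(x)-\mathrm{Cost}\le(F_\lambda-c)\,d.$$

*If also (A2) holds and $\lambda<\lambda_{\rm r}$, then $\liminf\mathrm{Err}/d\ge c$.*

The proof, in Appendix B.2, also explains the failure. Queries that have overlap $q$ with the eventual sample reveal at most an additional SNR of $\lambda^2\xi'(q)$ about it. At time $s$, a scheme therefore stalls at the first solution of $\tau=s+\eta(\tau)$. Where $\eta$ has slope above one, this solution jumps, and the scheme lacks information that the Doob drift uses. Within the query budget, no choice of particles, damping or denoiser calls can supply it.

### 4.3 Renoising passes the threshold

Theorem 2 concerns the Doob drift. The tilt itself stays within reach if we allow the sample to be revised. For $Y$ in feature space and $t\ge0$, define

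$$\pi_{Y,t}(x)\propto\rho(x)\exp\big(\langle Y,\Phi(x)\rangle-t|\Phi(x)|^2/2\big).$$

A *renoising step* from $x$ draws $y\sim\mathcal N(bx,bI)$ and then draws $x'$ from the density proportional to $\pi_{Y,t}(x')e^{\langle y,x'\rangle-b|x'|^2/2}$. This step preserves $\pi_{Y,t}$. For a large constant $b$, the second draw is strongly log-concave with high probability, and we approximate it by Langevin steps.

**Algorithm 2.** Let $W_t=(t/\lambda)G+W^\circ_t$, where $W^\circ$ is an independent Brownian bridge in feature space that vanishes at $0$ and $\lambda^2$. Fix small $\vartheta,\varsigma>0$ and a large $N$, and set $h=(\lambda^2-\vartheta)/N$ and $t_k=kh$. Start from $x_0\sim\rho$ and $Y_0=0$. For $k=0,\dots,N-1$:

1. Set $Y_{k+1}=Y_k+(W_{t_{k+1}}-W_{t_k})+h\,\Phi(x_k)$.
2. Obtain $x_{k+1}$ from $x_k$ by a renoising step for $\pi_{Y_{k+1},t_{k+1}}$.

Output $x_N$ plus $\mathcal N(0,\varsigma^2I)$ noise.

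The term $h\Phi(x_k)$ attracts the sample to its own past. Each Langevin step costs one score evaluation and one reward query.

**Theorem 3 (Renoising attains the tilt).** *Assume (A0)–(A2) and $\lambda<\lambda_{\rm r}$. Then $\mathbb E\log Z/d\to F_\lambda$. For every $\varepsilon>0$, Algorithm 2 can be run with one base sample and a number of score evaluations and queries independent of $d$, so that*

$$\limsup_{d\to\infty}\tfrac1d\,\mathbb E\,\mathrm{KL}(Q_G\|\tilde\rho)\le\varepsilon.$$

The proof is in Appendix B.3. With exact renoising steps, the attraction makes $x_k$ an exact sample of $\pi_{Y_k,t_k}$ given $Y_k$, without any mixing assumption. The price is that $Y_N$ differs from $W_{t_N}$ by $h\sum_k\Phi(x_k)$. This sum is small when samples far apart in time are nearly orthogonal, which we prove for $\lambda<\lambda_{\rm r}$.

Under (A1), the window $(\lambda_{\rm g},\lambda_{\rm r})$ is nonempty for *every* base as soon as $\xi_2=0$. Indeed, $\eta(\tau)=O(\tau^2)$ in that case, so the steepest chord from the origin ends at some $\tau>0$. Moving its left endpoint slightly to the right gives a steeper chord. For $\rho=\mathcal N(0,I)$ and $\xi(q)=q^3$, we have $q(\tau)=\tau/(1+\tau)$, $\lambda_{\rm g}^2=9/8$ and $\lambda_{\rm r}^2=4/3$, which agree with the spherical values in [19].

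## 5 Conclusion

For generic rewards, the denoising curve of the base model tells us how far guidance can go. Up to $\lambda_{\rm g}$, one trajectory and a dimension-free number of gradients remove the bias to leading order. Between $\lambda_{\rm g}$ and $\lambda_{\rm r}$, every estimator of the Doob drift with $o(d/\log d)$ queries fails, while renoising succeeds.

**Limitations and future work.** Our guarantees control KL divergence per coordinate. They do not give closeness in total variation, or the relative weights of a bounded number of modes. The reward is Gaussian with a known kernel and is independent of the base model, whereas trained rewards are correlated with the data. We assume exact denoisers and scores, and Theorem 1 solves the base SDE exactly. We do not prove that $\lambda_{\rm r}$ is optimal among all samplers, and we report no experiments.

## References

[1] S. Dandapanthula, N. M. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884.

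[2] C. Domingo-Enrich, M. Drozdzal, B. Karrer, R. T. Q. Chen. Adjoint matching. ICLR, 2025.

[3] P. Potaptchik et al. Meta flow maps enable scalable reward alignment. arXiv:2601.14430.

[4] P. Holderrieth et al. Diamond maps. arXiv:2602.05993.

[5] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards. arXiv:2602.16570.

[6] A. Moitra, A. Risteski, D. Rohatgi. The tractability landscape of diffusion alignment. arXiv:2605.11361.

[7] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[8] J. Bruna, J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

[9] Z. Xun, S. Gupta, E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. 2025.

[10] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

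[11] Y. Chen, R. Eldan. Localization schemes. FOCS, 2022.

[12] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.

[13] R. Liptser, A. Shiryaev. *Statistics of Random Processes I*, Chapter 7. Springer.

[14] A. El Alaoui, A. Montanari, M. Sellke. Sampling from mean-field Gibbs measures via diffusion processes. arXiv:2310.08912.

[15] B. Huang, S. Mohanty, A. Rajaraman, D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. STOC, 2025.

[16] Z. Hou, J. Liu, Y. Yu. Simulated annealing and weak Poincaré inequalities with inverse-polynomial accuracy for the Sherrington–Kirkpatrick model. arXiv:2610.09882.

[17] H. Du, B. Huang, S. Mohanty, A. Rajaraman. Sampling from the Sherrington–Kirkpatrick model up to criticality. arXiv:2610.17717.

[18] D. Ghio, Y. Dandi, F. Krzakala, L. Zdeborová. Sampling with flows, diffusion and autoregressive neural networks. arXiv:2308.14085.

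[19] B. Huang, A. Montanari, H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv:2404.15651.

[20] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. arXiv:2001.00904.

[21] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[22] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[23] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction. IEEE Trans. Inf. Theory, 2008.

[24] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

[25] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT, 2021.

[26] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.

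[27] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. Inf. Inference, 2020.

[28] A. Dalalyan, A. Karagulyan. User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient. Stochastic Process. Appl., 2019.

## Appendix A. Further background

Constants $c,C$ do not depend on $d$. We write $\hat x=\chi(x)$. On the ball of radius $\sqrt d$, the map $\varphi$ is $C$-Lipschitz and $\Psi$ is $C/\sqrt d$-Lipschitz. Also $\|\nabla\chi\|\le C$ and $\|\nabla^2\chi\|\le C/\sqrt d$.

### A.1 Orthogonalized gradients

In the notation of Section 4.1, define

$$A_kv=\sum_{j\le k}\alpha_{kj}\,\partial_{P_k^\perp v}\varphi(u_j),\qquad\sigma_k(x)=\langle\psi_k,\Psi(x)\rangle.$$

Thus $A_k^*G=P_k^\perp\sum_j\alpha_{kj}\nabla H(u_j)$. Let $\mathcal V_k=\operatorname{span}\varphi(V_k)$ and $\mathcal F_k=\mathcal V_k+\sum_{j\le k}\operatorname{Im}A_j$.

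**Lemma 4 (What a query reveals).**

1. *$A_k^*A_l=0$ for $k\ne l$. Also $A_k^*A_k=P_k^\perp$, unless $\psi_k=0$, in which case $A_k=0$.*
2. *$A_k^*\varphi(x)=\sigma_k(P_kx)P_k^\perp x$, and $\sum_{j\le k}\sigma_j(x)^2\le\xi'(|P_kx|^2/d)$.*
3. *The projection of $G$ onto $\mathcal F_k$ determines the first $k$ answers. There is an orthogonal decomposition $\mathcal F_k=\mathcal F_{k-1}\oplus\operatorname{Im}A_k\oplus\mathcal N_k$ with $\mathcal N_k\subset\mathcal V_k$.*

*Proof.* Differentiating the kernel gives $\langle\partial_v\varphi(u),\varphi(x)\rangle=\xi'(R(u,x))\langle v,x\rangle$ and

$$\langle\partial_v\varphi(u),\partial_{v'}\varphi(u')\rangle=\xi'(R(u,u'))\langle v,v'\rangle+\xi''(R(u,u'))\langle u',v\rangle\langle u,v'\rangle/d.\tag{5}$$

Let $k\le l$, $v\perp V_k$ and $v'\perp V_l$. The last term vanishes for $u\in V_k$, so $\langle A_kv,A_lv'\rangle=\langle\psi_k,\psi_l\rangle\langle v,v'\rangle$. This proves part 1. Part 2 follows from the first formula, the identity $\sigma_j(x)=\sigma_j(P_kx)$ for $j\le k$, and Bessel's inequality.

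For part 3, the vector $\varphi(u_k)$ and its derivatives along $V_k$ lie in $\mathcal V_k$. For $v\perp V_k$, (5) gives $\partial_v\varphi(u_k)=\sum_{j\le k}\sigma_j(u_k)A_jv$. This proves the first claim.

Next, $\mathcal F_{k-1}$ is the sum of $\mathcal V_{k-1}+\sum_{j<k}A_j(V_k)$, which lies in $\mathcal V_k$, and $\sum_{j<k}A_j(V_k^\perp)$, which is orthogonal to $\mathcal V_k$. Take $\mathcal N_k$ to be the orthogonal complement of the first summand in $\mathcal V_k$. By parts 1 and 2, $\operatorname{Im}A_k$ is orthogonal to $\mathcal V_k$ and to $\mathcal F_{k-1}$. ∎

### A.2 Overlaps and concentration

**Lemma 5.** *Under (A0), $q_d\to q$ locally uniformly and $\mathbb E|\hat x-x|^2=o(d)$. Also $R(m_\tau,m_{\tau'})\to q(\tau)$ in probability for $\tau<\tau'\le\infty$, where $m_\infty=x$.*

*Assume also (A1). Then all moments of $|x|/\sqrt d$ are bounded, and $1$-Lipschitz functions of $x$ have variance $o(d)$. For any $\gamma,T>0$ there is $c>0$ such that, for large $d$ and $s\le\tau\le T$, each of the following holds with probability at least $1-e^{-cd}$:*

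$$\big||x|^2-d\big|\le\gamma d,\qquad|m_\tau-m_s|^2\le(q(\tau)-q(s)+\gamma)d,\qquad|\Pi(x-m_\tau)|^2\le\gamma d.$$

*Here $\Pi$ is any projection of rank $o(d)$ determined by $z_{\le\tau}$ and independent randomness.*

*Proof.* By Scheffé's lemma, $|x|^2/d$ is uniformly integrable, and hence so is $|m_\tau|^2/d$. With monotonicity of $q_d$, this gives the first two claims.

By (2), some $\tau_d\in[\tau,\tau+d^{-1/2}]$ has $\mathbb E\|\Sigma_{\tau_d}\|_F^2\le d^{3/2}$, and $\mathbb E|m_{\tau_d}-m_\tau|^2=o(d)$. Given $z_{\le\tau_d}$, the variable $R(m_{\tau_d},m_{\tau'}-m_{\tau_d})$ is centered with variance at most $|m_{\tau_d}|^2\|\Sigma_{\tau_d}\|_F/d^2$. This tends to zero in probability, which proves the overlap claim.

Under (A1), the log-Laplace transforms of $\rho$ and its posteriors have Hessian at most $LI$, so these measures are sub-Gaussian. This gives the moment bounds and, by a net argument, the bound involving $\Pi$.

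By Grönwall's inequality, $z_\tau$ and $m_\tau$ are $C_T$-Lipschitz functions of $B$ in the Cameron–Martin norm, so Gaussian concentration applies to them. Finally, $x-z_T/T$ has law $\mathcal N(0,I/T)$. Taking $T$ large gives the remaining claims about $x$. ∎

## Appendix B. Omitted proofs

### B.1 Proof of Theorem 1

**The averaged law.** We have $g_k=A_k^*G+(I-A_k^*A_k)\epsilon_k$. Before time $\tau_k$, the trajectory depends on $G$ only through $A_1^*G,\dots,A_{k-1}^*G$. Given this history, $A_k$ is fixed, and $G$ is standard Gaussian on the orthogonal complement of the earlier images. By Lemma 4, $g_k$ is a standard Gaussian vector independent of the history.

Hence $B$ is a Brownian motion, $z$ is exactly the base process, and $x\sim\rho$. Given the entire trajectory and the $g_k$, the mean of $G$ is $\sum_kA_kg_k$.

**The reward.** By Lemma 4,

$$\mathbb Er(x)=\sum_k\mathbb E\big[\sigma_k(\hat x)\,\langle P_k^\perp\hat x,g_k\rangle\big].$$

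By (2), $q$ is strictly increasing until it reaches $1$. So the indices with $\delta_k>0$ form an initial segment. By Lemma 5, on this segment

$$\langle\Psi(u_i),\Psi(u_j)\rangle\to\xi'(q(\tau_{i\wedge j})),\qquad\langle\Psi(u_j),\Psi(\hat x)\rangle\to\xi'(q(\tau_j))$$

in probability. The limiting Gram matrix is nonsingular and describes vectors with orthogonal increments of squared length $\delta_k/\lambda^2$. By continuity of Gram–Schmidt, $\sigma_k(\hat x)\to\sqrt{\delta_k}/\lambda$.

We also have $\sigma_k(\hat x)^2\le\xi'(1)$, $\mathbb E|P_kg_k|^2\le k$ and $\mathbb E|\hat x-x|^2=o(d)$. Using $dm=\Sigma\,dB$ and (2), we obtain

$$\lambda\mathbb Er(x)=\sum_k\mathbb E\langle x,B_{\tau_k+\delta_k}-B_{\tau_k}\rangle+o(d)=d\sum_k\int_{I_k}(1-q)\,d\tau+o(d).$$

**The cost.** Let $\tau(s)$ be the time of $z$ that corresponds to time $s$ of $y$, so $v_s=m_{\tau(s)}$. The blocks are deterministic, so $y_s-sx$ is a Brownian motion independent of $x$. Hence $D_s(y_s)=\mathbb E[x\mid y_s]$. Since $y_s$ is determined by $z_{\le\tau(s)}$,

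$$\mathbb E|v_s-D_s(y_s)|^2=d\,\big[(1-q_d(s))-(1-q_d(\tau(s)))\big].$$

As $s$ ranges over $[0,S]$, the time $\tau(s)\ge s$ ranges over $[0,\tau(S)]$ with the blocks removed. Integrating and letting $S\to\infty$ gives

$$\mathrm{Cost}\le\frac d2\sum_k\int_{I_k}(1-q_d)\,d\tau.$$

**The value.** Since $\delta_k\le h$,

$$\sum_k\int_{I_k}(1-q)\,d\tau\ge\int_0^{Kh}(1-q)\,d\eta-\sum_k\delta_k\big(q(\tau_{k+1})-q(\tau_{k-1})\big)\ge\int_0^{Kh}(1-q)\,d\eta-2h.$$

The integral over $[0,\infty)$ equals $\lambda^2\int_0^1(1-q)\xi''(q)\,dq=2F_\lambda$. By (2), its tail beyond $Kh$ is at most $\lambda^2\xi''(1)/(2K^2h^2)$. Therefore

$$\liminf_{d\to\infty}\frac{\lambda\mathbb Er(x)-\mathrm{Cost}}d\ge F_\lambda-h-\frac{\lambda^2\xi''(1)}{4K^2h^2}.$$

The error bound follows from (3) and (4). Since $\mathrm{Err}\ge0$, letting $K\to\infty$ gives $\mathbb E\log Z/d\to F_\lambda$. ∎

### B.2 Proof of Theorem 2

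We compare three laws of $(G,\omega,y)$.

- $\mathbb Q$ is the law produced by the scheme.
- Under $\mathbb P_0$, the path $y$ is the base process and is independent of $(G,\omega)$.
- Under the *planted* law $\mathbb P$, the path $y$ is the base process with endpoint $x$, and $G-\lambda\Phi(x)$ and $\omega$ are independent of it and of each other, the former being standard Gaussian.

Since $d\mathbb P/d\mathbb P_0=\exp(\lambda r(x)-\lambda^2|\Phi(x)|^2/2)$,

$$\lambda\mathbb E_{\mathbb Q}r(x)-\mathrm{Cost}\le F_\lambda d-\mathrm{KL}(\mathbb Q\|\mathbb P).\tag{6}$$

We first bound what queries reveal about $x$ under $\mathbb P$.

**Lemma 6 (Queries stall).** *Fix $\gamma,T>0$, and let $s+\eta(\tau)+\gamma\le\tau\le T$. Let $e$ be a unit vector computed from $\omega$, $y_{\le s}$ and $K=o(d/\log d)$ adaptive queries. For large $d$,*

$$\mathbb P\big(\langle e,x-D_s(y_s)\rangle^2>(q(\tau)-q(s)+\gamma)d\big)\le e^{-cd},$$

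*uniformly in $s,\tau$ and the algorithm, with $c>0$ independent of $K$.*

*Proof.* Choose $\gamma'\in(0,1/2)$ such that $\lambda^2(1+\gamma')^2\xi'(a+\gamma')\le\lambda^2\xi'(a)+\gamma$ for all $a\in[0,1]$. Write $\hat x=\nu x$. By Lemma 5, we may restrict to the event $|\nu-1|\le\gamma'$.

Let the $k$th query reveal the projection of $G$ onto $\operatorname{Im}A_k\oplus\mathcal N_k$. By Lemma 4, this only helps the algorithm. The projection of $\varphi(\hat x)$ onto $\mathcal V_k$ is $\varphi(P_k\hat x)$. So, given $x$ and the past, the new data are Gaussian with identity covariance and mean

$$\lambda\nu\,\sigma_k(P_k\hat x)\,A_kx+\lambda\,\Pi_{\mathcal N_k}\varphi(P_k\hat x).\tag{7}$$

Let $k_*$ be the first $k$ with $|P_k\hat x|^2>(q(\tau)+\gamma')d$, or $K+1$ if there is none. Stop the experiment before query $k_*$ is answered. It suffices to bound the probability of the event $\mathcal B$ that either $k_*\le K$, or $k_*=K+1$ and $e$ satisfies the inequality in the lemma.

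*Rounding.* Express $P_k\hat x/\sqrt d$ in the Gram–Schmidt basis of the queries. Round its coordinates and $\nu$ toward zero, to multiples of $d^{-2}$. Let $\mathbb P'$ be the experiment that uses the rounded values in (7).

The squared changes of the means sum to at most $CK^2d^{-3}$. Hence $\mathbb E_{\mathbb P'}(d\mathbb P/d\mathbb P')^2\le2$, and $\mathbb P(\mathcal B)\le\sqrt{2\mathbb P'(\mathcal B)}$.

Let $\theta$ list $k_*$ and all rounded values used before stopping. It takes at most $(Cd^2)^{K+2}=e^{o(d)}$ values. For each value, let $\mathbb P_\theta$ be the experiment that uses this fixed list whatever $x$ is. It agrees with $\mathbb P'$ on the event that the true list is $\theta$.

*A fixed list.* Under $\mathbb P_\theta$, the second term of (7) is determined by the past. The $k$th answer can therefore be simulated from a Gaussian observation of $x$ with SNR $\lambda^2\nu^2\sigma_k^2$, which is also determined by the past. By Lemma 4, these SNRs sum to at most

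$$\lambda^2(1+\gamma')^2\xi'(q(\tau)+\gamma')\le\eta(\tau)+\gamma\le\tau-s.$$

Reading successive increments of a base process $z$, we can simulate the whole experiment from $z_{\le\tau}$ and independent noise, with $y_{\le s}=z_{\le s}$. Now

$$|P_{k_*}\hat x|\le|m_\tau|+|P_{k_*}(x-m_\tau)|+|\hat x-x|,\qquad|\langle e,x-m_s\rangle|\le|m_\tau-m_s|+|\langle e,x-m_\tau\rangle|.$$

By Lemma 5, $\mathbb P_\theta(\mathcal B,\ \text{the list is }\theta)\le e^{-cd}$. Summing over $\theta$ proves the lemma. ∎

**The missing area.** Let $f(\tau)=\tau-\eta(\tau)$ and $\bar f(\tau)=\max_{[0,\tau]}f$, and define

$$\Delta=\int_0^\infty(\bar f-f)\,dq.$$

Since $\lambda>\lambda_{\rm g}$, there is an interval $(\tau',\tau'']$ on which $f<f(\tau')$. Then $\eta(\tau'')>\eta(\tau')$, so $q(\tau'')>q(\tau')$ and $\Delta>0$.

Let $\tau_\gamma(s)=\min\{\tau:f(\tau)\ge s+\gamma\}$, which is at most $s+\gamma+\lambda^2\xi'(1)$. As $\gamma\downarrow0$, it decreases to a limit $\bar\tau(s)\ge s$, and $\tau<\bar\tau(s)$ implies $\bar f(\tau)\le s$. By Fubini's theorem,

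$$\int_0^\infty\big(q(\bar\tau(s))-q(s)\big)ds\le\int_0^\infty(\tau-\bar f(\tau))\,dq(\tau)=\int_0^\infty\eta\,dq-\Delta=2F_\lambda-\Delta.\tag{8}$$

**An event that separates $\mathbb Q$ from $\mathbb P$.** Fix a small $\varepsilon>0$, and let

$$\mathcal E_1=\{r(y_S/S)\ge(\lambda\xi(1)-\varepsilon)d\}.$$

A Gaussian tail bound gives $\mathbb P_0(\mathcal E_1)\le e^{-(F_\lambda-\lambda\varepsilon)d}$.

Under $\mathbb P$, the reward $r(y_S/S)$ equals $\lambda d\,\xi(R(\hat x,\chi(y_S/S)))$ plus a conditionally centered Gaussian of variance at most $d\xi(1)$. Outside an exponentially small event, $|x|^2\ge d/2$ and $|y_S/S-x|\le2\sqrt{d/S}$. We can therefore fix $S$ so large that $\mathbb P(\mathcal E_1)\ge1-e^{-cd}$.

Write $a_s=v_s-D_s(y_s)=|a_s|e_s$ with $|e_s|=1$. Restrict all three laws to $(G,\omega,y_{\le S})$. By Girsanov's theorem, $d\mathbb Q/d\mathbb P_0=e^\ell$, where

$$\ell=\int_0^S\langle a_s,dy_s-D_s(y_s)ds\rangle-\frac12\int_0^S|a_s|^2ds,$$

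with $\ell=-\infty$ if the last integral diverges.

Under $\mathbb P$, the process $\beta_s=y_s-sx$ is a Brownian motion independent of $(x,G,\omega)$. By the exponential martingale inequality, $\int_0^S\langle a,d\beta\rangle\le\frac\varepsilon2\int_0^S|a|^2+\varepsilon d$ except with probability $e^{-\varepsilon^2d}$. On this event, maximizing over $|a_s|$ gives

$$\ell\le\varepsilon d+\frac1{2(1-\varepsilon)}\int_0^S\langle e_s,x-D_s(y_s)\rangle^2ds.$$

Apply Lemma 6 at each $s\le S$ with $\tau=\tau_\gamma(s)$. Since $\mathbb E|x-D_s(y_s)|^4\le Cd^2$, the times at which its bound fails contribute an exponentially small expectation to the integral. For small $\gamma$, Markov's inequality and (8) then bound the integral by $(2F_\lambda-\Delta+\varepsilon)d$, outside an exponentially small event.

So, if $\varepsilon$ is small enough, $\mathcal E_2=\{\ell\le(F_\lambda-\Delta/4)d\}$ has $\mathbb P(\mathcal E_2)\ge1-e^{-cd}$, and $\lambda\varepsilon<\Delta/4$. For $\mathcal E=\mathcal E_1\cap\mathcal E_2$,

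$$\mathbb Q(\mathcal E)\le e^{(F_\lambda-\Delta/4)d}\,\mathbb P_0(\mathcal E_1)\to0,\qquad\mathbb P(\mathcal E^c)\le2e^{-cd}.$$

Hence $\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E^c)\log(1/\mathbb P(\mathcal E^c))-\log2\ge cd/2$ for large $d$. The first claim follows from (6). The second follows from (4) and Theorem 3. ∎

### B.3 Proof of Theorem 3

Call $(x,Y)$ *planted at time $t$* if $x\sim\rho$ and $Y\mid x\sim\mathcal N(t\Phi(x),tI)$. Then $x\mid Y\sim\pi_{Y,t}$. Throughout, $t\le\lambda^2$ and $H_Y=\langle Y,\varphi\rangle$.

#### Implementing a renoising step

Let $\|Y\|_*$ be $d^{-1/2}$ times the sum of the injective norms of the tensors in $Y$. A net argument gives $\mathbb E\|G\|_*^2\le C$, and $\|G\|_*\le C$ with probability tending to one. Also $\|\Phi(x)\|_*\le C$. Thus every $Y$ below is *good*, meaning $\|Y\|_*\le C_0$, with probability tending to one, for a fixed constant $C_0$.

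On the ball of radius $\sqrt d$, we have $|\nabla H_Y|\le C\sqrt d\|Y\|_*$ and $\|\nabla^2H_Y\|\le C\|Y\|_*$. By (A2), we can fix $b$ so that $\|\nabla^2\log\pi_{Y,t}\|\le b/2$ for all good $Y$. The second draw in a renoising step is then $b/2$-strongly log-concave. Synchronous coupling of Langevin diffusions shows that, for good $Y,Y'$, the renoising kernels satisfy

$$W_2\big(T_{Y,t}(x,\cdot),T_{Y',t'}(x',\cdot)\big)\le C\big(|x-x'|+\sqrt d\,\|Y-Y'\|_*+\sqrt d\,|t-t'|\big).\tag{9}$$

We implement the second draw by $l$ unadjusted Langevin steps of size $1/(b\sqrt l)$, started at $y/b$. We clip $\nabla H_Y$ at a norm $C\sqrt d$ that is not reached for good $Y$. Each update is then a uniformly Lipschitz function of $y$, the current point, the noise and the queried gradient.

We use [28, Theorem 1]: for an $m$-strongly convex, $M$-smooth potential, $l$ Langevin steps of size $h'\le2/(m+M)$ turn an initial $W_2$ error $w$ into at most $(1-mh')^lw+1.65(M/m)\sqrt{h'd}$.

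Since $\mathbb E\nabla\log\rho=0$, we have $|\nabla\log\rho(u)|\le L(|u|+\sqrt d)$, and so $w\le C(|y|+\sqrt d)$. With (9), any fixed number of renoising steps can be implemented with $L^2$ error at most $\gamma\sqrt d$ for large $d$, with $l$ independent of $d$. Bad values of $Y$ contribute $o(\sqrt d)$, because the exact and implemented iterates are both $O(\sqrt d)$ in $L^4$.

#### Two runs of a Lipschitz procedure

A *Lipschitz procedure* receives $y$ and a standard Gaussian seed $\zeta$ of dimension $O(d)$. It makes a fixed number of queries $u_j$ in the ball of radius $\sqrt d$ and receives $w_j=\nabla H_Y(u_j)+\varepsilon n_j$. Here $\varepsilon>0$ and the $n_j$ are fresh standard Gaussians. Each query, and the output $M$, is a function of $y$, $\zeta$ and the earlier answers. These functions have bounded Lipschitz constants and have norm $O(\sqrt d)$ at the origin.

**Lemma 7 (State evolution).** *Let $(x,Y)$ be planted at time $t_d\to t$. Run a Lipschitz procedure twice, with conditionally independent inputs $y^1,y^2\sim\mathcal N(bx,bI)$ and independent seeds and noise. Along a subsequence, the overlaps converge in probability to constants, $R(u_j^a,x)\to\mu_j$ and $R(u_i^a,u_j^{a'})\to C^{aa'}_{ij}$. Moreover,*

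$$|M^a-\mathcal M(y^a,\zeta^a,Z^a)|=o_P(\sqrt d),\qquad Z_j^a=t\xi'(\mu_j)\,x+g_j^a.$$

*The map $\mathcal M$ is uniformly Lipschitz and is the same for both runs. The $g_j^a$ are centered jointly Gaussian vectors, independent of $x$, the inputs and the seeds, with*

$$\operatorname{Cov}(g_i^a,g_j^{a'})=\big(t\xi'(C_{ij}^{aa'})+\varepsilon^2\mathbf 1_{(a,i)=(a',j)}\big)I.$$

*Proof.* List the queries of both runs in one sequence. Write $\approx$ for equality up to $o_P(\sqrt d)$, and set $\Gamma_{ij}=t\xi'(C_{ij})+\varepsilon^2\mathbf 1_{i=j}$. We show by induction that $u_k\approx\bar u_k$, a Lipschitz function of the inputs, the seeds and $Z_1,\dots,Z_{k-1}$, and that

$$w_k\approx Z_k+t\sum_{j<k}\xi''(C_{jk})\,\kappa_{kj}\,\bar u_j,\qquad\kappa_{kj}=\lim\tfrac1d\mathbb E\operatorname{div}_{g_j}\bar u_k.\tag{10}$$

Substituting (10) for the earlier answers defines $\bar u_k$. Its overlaps concentrate, by Lemma 5, Gaussian concentration and polarization. Pass to a subsequence on which their means and the bounded expected divergences converge.

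Write $H_Y=t_d\,d\,\xi(R(\cdot,\hat x))+H'$, where $H'$ is a centered Gaussian field independent of $x$. The first term contributes $\approx t\xi'(\mu_k)x$ to $w_k$. Given $x$, the inputs, the seeds and the earlier answers, the mean of $\nabla H'(u)$ is

$$\mathcal L_p(u)=t_d\sum_{j<k}\big[\xi'(R(u_j,u))\,p_j+\xi''(R(u_j,u))\,R(p_j,u)\,u_j\big].$$

Here $p=(p_j)$ solves the linear system

$$\mathcal L_p(u_i)+\varepsilon^2p_i=\nabla H'(u_i)+\varepsilon n_i\qquad(i<k),$$

whose operator is at least $\varepsilon^2I$.

Set $\bar p=\Gamma^{-1}g$, using the indices below $k$. Gaussian integration by parts and concentration give $R(\bar p_j,\bar u_i)\to\kappa_{ij}$ for $i\le k$, where $\kappa_{ij}=0$ if $j\ge i$. By the induction hypothesis, $\bar p$ solves the system up to $o_P(\sqrt d)$. Hence $p\approx\bar p$, and

$$\mathcal L_p(u_k)\approx\sum_{j<k}\Gamma_{kj}\bar p_j+t\sum_{j<k}\xi''(C_{jk})\kappa_{kj}\bar u_j.$$

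By (5), the conditional covariance of $w_k$ preserves $\operatorname{span}(u_1,\dots,u_k)$ and is bounded there. On the orthogonal complement it equals $(s_k+o_P(1))I$, where $s_k$ is the Schur complement of the first $k-1$ indices in $(\Gamma_{ij})_{i,j\le k}$.

So $w_k$ minus its conditional mean is $\approx\sqrt{s_k}\,\epsilon_k$, for a standard Gaussian $\epsilon_k$ independent of the past. Setting $g_k=\sum_{j<k}\Gamma_{kj}\bar p_j+\sqrt{s_k}\,\epsilon_k$ gives the stated covariance and proves (10).

Finally, by induction, $\bar u_k$ depends only on the variables of its own run, so $\kappa_{kj}=0$ across runs. The coefficients within the two runs obey the same recursion. Substituting (10) into the output therefore gives the same map $\mathcal M$ for both. ∎

#### The renoising chain forgets its start

Let $(x_0,Y)$ be planted at time $t$. Let $x_1,x_2,\dots$ be exact renoising steps with $(Y,t)$ held fixed. Define $a_{d,t}(n)=\mathbb ER(x_0,x_n)$ and $a(n)=\limsup_d\sup_{t\le\lambda^2}a_{d,t}(n)$.

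**Lemma 8 (Decorrelation).** *For fixed $n$, $\operatorname{Var}R(x_0,x_n)\to0$ uniformly in $t$. If $\lambda<\lambda_{\rm r}$, then $a(n)\to0$ as $n\to\infty$.*

*Proof.* Write $x=x_0$, let $y$ be the first renoised point, and let $\|\cdot\|$ denote $L^2$ norms. With small answer noise, the implemented chain is a Lipschitz procedure that approximates $x_n$ to any fixed accuracy $\gamma\sqrt d$. By Lemmas 5 and 7, the overlap of its output with $x$ concentrates. This proves the first claim.

The Markov operator is $Tf=\mathbb E[\,\mathbb E[f\mid Y,y]\mid Y,x]$, so $0\preceq T\preceq I$. Thus $a_{d,t}(n)$ is the $n$th moment of a probability measure on $[0,1]$, and $a(n)$ decreases to a limit $a_\infty\ge0$.

Fix $n$, and choose a sequence $(d,t_d)$ that attains $a(2n-1)$, with $t_d\to t$. Let $\bar M=\mathbb E[x_n\mid Y,y]$, and let $\bar M^1,\bar M^2$ be its values at the two inputs of Lemma 7. Then

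$$\mathbb E\langle\bar M,x\rangle=d\,a_{d,t_d}(n)\ge d\,a_{d,t_d}(2n-1)=\|\bar M\|^2,$$

$$\|\bar M^1-\bar M^2\|^2=2d\big(a_{d,t_d}(2n-1)-a_{d,t_d}(2n)\big)\le d/n.\tag{11}$$

Averaging many implemented chains started from $y$ gives a Lipschitz procedure within $\gamma\sqrt d$ of $\bar M$. Apply Lemma 7 to it, and write $\mathcal M^a=\mathcal M(y^a,\zeta^a,Z^a)$. By the $L^4$ bounds, $\|\mathcal M^a-\bar M^a\|\le(\gamma+o(1))\sqrt d$.

*Step 1: slow observations.* Let $\Gamma=t\xi'(C^{11})+\varepsilon^2I$ and $\Gamma'=t\xi'(C^{12})$, with $\xi'$ applied entrywise. The runs are conditionally i.i.d. given $(x,Y)$, so $0\preceq\Gamma'\preceq\Gamma$.

Change basis so that $\Gamma=I$ and $\Gamma'$ is diagonal. In each run, $Z^a$ becomes a list of Gaussian observations of $x$ with independent noises. Across runs, corresponding noises have correlations in $[0,1]$.

Fix $\delta\in(0,1)$, and call an observation *slow* if this correlation exceeds $1-\delta$. Let $\mathcal S$ denote the slow observations of the first run, and let $\tau_{\mathcal S}$ be their total SNR. By Bessel's inequality, all observations in one run, including $y^1$, have total SNR at most $\bar\tau=b+\lambda^2\xi'(1)$.

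*Step 2: the SNR of the slow observations.* If there are any, then $\tau_{\mathcal S}=(t\sum_j\alpha_j\xi'(\mu_j))^2$ for some $\alpha$ with $\alpha^\top\Gamma\alpha=1$ and $\alpha^\top\Gamma'\alpha\ge1-\delta$. Set

$$\Theta=\sqrt t\sum_j\alpha_j\,\mathbb E[\Psi(u_j)\mid Y,y],\qquad f=\mathbb E[\Theta\mid Y,x].$$

Up to $o(1)$ errors, $1-\delta\le\|f\|^2\le\|\Theta\|^2\le1$ and $\tau_{\mathcal S}=t\,(\mathbb E\langle f,\Psi(x)\rangle)^2$. By Cauchy–Schwarz,

$$\mathbb E\langle f,Tf\rangle=\|\mathbb E[f\mid Y,y]\|^2\ge\|f\|^4/\|\Theta\|^2\ge1-2\delta-o(1).$$

Hence $\|f-T^kf\|^2\le k\,\mathbb E\langle f,(I-T)f\rangle\le2k\delta+o(1)$ for every $k$. By the first claim, $\|T^k\Psi\|^2=\mathbb E\xi'(R(x_0,x_{2k}))\le\xi'(a(2k))+o(1)$. Splitting $f=T^kf+(f-T^kf)$ gives

$$\tau_{\mathcal S}\le\tau(k,\delta):=\lambda^2\Big(\sqrt{\xi'(a(2k))}+\sqrt{2k\delta\,\xi'(1)}\Big)^2.$$

*Step 3: the output depends mostly on $\mathcal S$.* Given $x$, expand $\mathcal M^1$ in Hermite polynomials of the noises and the seed. Every term involving a variable that is not slow has correlation at most $1-\delta$ across runs. Therefore

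$$2\delta\,\|\mathcal M^1-\mathbb E[\mathcal M^1\mid x,\mathcal S]\|^2\le\|\mathcal M^1-\mathcal M^2\|^2.$$

We next remove the conditioning on $x$. Given $\mathcal S$, the law of $x$ is a posterior of $\rho$, so it satisfies (A1). Observe it with growing SNR $\tau$. For any square-integrable scalar function $\phi(x)$,

$$\tfrac{d}{d\tau}\mathbb E\operatorname{Var}_\tau\phi=-\mathbb E|\operatorname{Cov}_\tau(\phi,x)|^2\ge-L\,\mathbb E\operatorname{Var}_\tau\phi.$$

So, given $\mathcal S$, the squared maximal correlation between $x$ and the remaining observations and seed is at most $1-e^{-L\bar\tau}$. Maximal correlation is symmetric in its two arguments, which gives

$$\|\mathcal M^1-\mathbb E[\mathcal M^1\mid\mathcal S]\|^2\le e^{L\bar\tau}\,\|\mathcal M^1-\mathbb E[\mathcal M^1\mid x,\mathcal S]\|^2.$$

*Step 4: the fixed-point inequality.* Since $\|\mathbb E[x\mid\mathcal S]\|^2=d\,q_d(\tau_{\mathcal S})$,

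$$\mathbb E\langle\mathcal M^1,x\rangle\le\|\mathcal M^1\|\sqrt{d\,q_d(\tau_{\mathcal S})}+\sqrt d\,\|\mathcal M^1-\mathbb E[\mathcal M^1\mid\mathcal S]\|.$$

Insert (11) and Steps 2 and 3, then let $d\to\infty$ and $\gamma\to0$. This yields

$$a(2n-1)\le\sqrt{a(2n-1)\,q(\tau(k,\delta))}+\sqrt{e^{L\bar\tau}/(2\delta n)}.$$

Letting $n\to\infty$, then $\delta\to0$, and then $k\to\infty$ gives $a_\infty\le q(\lambda^2\xi'(a_\infty))$. If $a_\infty>0$, then $\tau=\lambda^2\xi'(a_\infty)$ is positive and satisfies $\tau\le\eta(\tau)$. This contradicts $\lambda<\lambda_{\rm r}$. ∎

#### Completing the proof

For an output $X$ with conditional law $Q_G$, set $J(X)=\lambda\mathbb Er(X)-\mathbb E\,\mathrm{KL}(Q_G\|\rho)$. Then $\mathbb E\,\mathrm{KL}(Q_G\|\tilde\rho)=\mathbb E\log Z-J(X)$. By (3), both claims of the theorem follow if we can make $\liminf J/d$ arbitrarily close to $F_\lambda$. We first use exact renoising steps.

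**The pair stays planted.** The process $W$ is a standard Brownian motion, and $(x_k,Y_k)$ depends on it only up to time $t_k$. If $(x_k,Y_k)$ is planted at $t_k$, then $(x_k,Y_{k+1})$ is planted at $t_{k+1}$. The renoising step preserves this law. By induction, $(x_k,Y_k)$ is planted at $t_k$ for every $k$.

**The attraction term is small.** We have $Y_N=W_{t_N}+U$, where $U=h\sum_{k<N}\Phi(x_k)$. Take $N$ to be a multiple of $n$, and split the sum into windows of $n$ steps.

By (9), each window can be coupled to a chain with $(Y,t)$ frozen at its start, with $L^2$ error $(C_n\sqrt h+o(1))\sqrt d$. By Lemma 8, the average of $\Phi$ over the frozen window has mean squared norm at most $\frac{2d}n\sum_{j<n}\xi(a(j))+o(d)$. Choosing $n$ large and then $N$ large, we obtain

$$\limsup_{d\to\infty}\mathbb E|U|^2/d\le\vartheta^2.$$

**The objective.** Given the history of the algorithm, $\lambda G=W_{\lambda^2}$ has law $\mathcal N(Y_N-U,\vartheta I)$. Compare this with $\mathcal N(Y_N+\vartheta\Phi(x_N),\vartheta I)$, whose average given $x_N$ is $\mathcal N(\lambda^2\Phi(x_N),\lambda^2I)$. Since $x_N\sim\rho$, joint convexity of KL gives

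$$\frac{\lambda^2}2\mathbb E|\Phi(x_N)|^2-J(x_N)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(G\mid x_N)\,\big\|\,\mathcal N(\lambda\Phi(x_N),I)\big)\le\frac{\mathbb E|U+\vartheta\Phi(x_N)|^2}{2\vartheta}.$$

Therefore $\liminf J(x_N)/d\ge F_\lambda-(1+\xi(1))\vartheta$.

**Discretization.** Couple the implemented output $\tilde x$ with $x_N$, using the same $W$, so that $\mathbb E|\tilde x-x_N|^2\le\gamma^2d$. With $\mathsf h$ denoting differential entropy,

$$J(X)=\lambda\mathbb Er(X)+\mathbb E\log\rho(X)+\mathsf h(X\mid G).$$

Let $\epsilon,\epsilon'$ be independent standard Gaussians. Replacing $x_N$ by $\tilde x+\varsigma\epsilon$ changes the first two terms by at most $C(\gamma+\varsigma)d$.

For the entropy, condition on $G$. The variable $x_N+\varsigma\epsilon+\sqrt{\gamma\varsigma}\,\epsilon'$ is the sum of $\tilde x+\varsigma\epsilon$ and $x_N-\tilde x+\sqrt{\gamma\varsigma}\,\epsilon'$. Its mutual information with $(x_N,\tilde x)$ is at most the sum of the mutual informations of these two channels. The second is at most $\gamma d/(2\varsigma)$. Adding independent noise increases entropy, so

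$$\mathsf h(x_N\mid G)\le\mathsf h(\tilde x+\varsigma\epsilon\mid G)+\frac d2\log\Big(1+\frac\gamma\varsigma\Big)+\frac{\gamma d}{2\varsigma}.$$

Thus $J(\tilde x+\varsigma\epsilon)\ge J(x_N)-C(\gamma+\varsigma+\gamma/\varsigma)d$. Taking $\vartheta$ and $\varsigma$ small, with $\gamma=\varsigma^2$, completes the proof. The algorithm uses $Nl$ score evaluations and $Nl$ reward queries, and neither $N$ nor $l$ depends on $d$. ∎
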